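\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\wh}{\widehat}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{In-Context Learning of Linear Dynamical Systems without a Spectral Gap:
Sharp Rates and a Depth Hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how accurately a linear transformer of a given depth can predict a noisy symmetric linear dynamical system in context, uniformly over all systems with eigenvalues in $(0,1)$. The width, the weights and the linear tokenization are unrestricted. Let $k=(3^L-1)/2$. In every dimension $d\ge k$, the optimal test loss at depth $L$ and context length $T$ is of order $T^{-1+2^{-k}}$. One, two and three layers thus give $T^{-1/2}$, $T^{-15/16}$ and $T^{-8191/8192}$. The lower bound holds for every polynomial predictor of degree $3^L$. It follows that the rate $\log(T)/T$, with a constant that is polynomial in $d$ and independent of the spectral gap, is first reached at depth $\log_3\log\log T+O(1)$. In contrast, if the trajectory is replaced by IID copies of a stationary pair of consecutive states, every polynomial rate requires depth $\Omega(\log T)$.
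\end{abstract}

\section{Introduction}
A transformer \cite{vaswani} learns in context when it solves a new task from its prompt while its weights stay fixed \cite{garg}. For linear regression with IID covariates of known distribution, one layer of linear attention is enough \cite{oswald,zhang}. Cole, Zhao, Lu and Zhang \cite{cole} asked what changes when the prompt is a trajectory of
\begin{equation}\label{system}
x_0=0,\qquad x_t=Wx_{t-1}+\xi_t,\quad 1\le t\le T,
\end{equation}
with Gaussian noise and $w_{\min}I\prec W\prec w_{\max}I$, where $0<w_{\min}<w_{\max}<1$. Using tokens that hold $(x_t,x_{t-1})$, they proved that depth $O(\log T)$ achieves a uniform test loss $O(\log(T)/T)$, and that a class of single-layer models has loss bounded away from zero. The constants in their upper bound, including the one in the depth, diverge as the spectral gap $1-w_{\max}$ closes. Their lower bound concerns one particular tokenization, although their set-up leaves that choice to the user. This raises three questions.
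\begin{enumerate}
\item Does the rate $\log(T)/T$ survive without a spectral gap, and how small can the depth be?
\item Is there a separation between depths that no linear tokenization can remove? Does it continue beyond one layer?
\item Is dependence between tokens what makes depth necessary?
\end{enumerate}
Our contributions answer these questions. Write $k_L=(3^L-1)/2$.
\begin{enumerate}
\item We construct depth-$L$ transformers with loss $O(T^{-1+2^{-k_L}})$, uniformly over $0\prec W\prec I$; see Theorem \ref{upper}. At depth $\log_3\log\log T+O(1)$ their loss is $O(d^3\log(T)/T)$. They use polylogarithmically many heads and wider tokens than those of \cite{cole}.
\item We prove a matching lower bound for $d\ge k_L$; see Theorem \ref{lower}, our main result. It allows arbitrary widths, heads, weights, lags and positional encodings. Each added layer therefore improves the optimal exponent as long as $k_L\le d$, and the triply logarithmic depth cannot be reduced by more than an additive constant.
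\item We show that IID prompts with the stationary pair distribution of \eqref{system} require depth $\Omega(\log T)$ for any polynomial rate; see Theorem \ref{iid}. In this comparison, dependence helps.
\end{enumerate}

\subsection{Related work}
\paragraph{ICL in the IID setting:} Deep transformers can run Newton-type matrix inversion \cite{fu,giannou}. Gatmiry et al.\ \cite{gatmiry} showed that regression instances with condition number $\kappa$ require depth $\Omega(\log\kappa)$. Theorem \ref{iid} follows the same polynomial approach, but in its setting the covariance is determined by the task and cannot be rescaled separately. The degree bound $3^L$ and balanced constructions attaining it are known; see, for example, \cite{lie}.

\paragraph{ICL in the non-IID setting:} The closest work is \cite{cole}. Sander et al.\ \cite{sander} treat noiseless dynamics. Zhou et al.\ \cite{zhou} prove finite-context gaps for linear attention on a fixed stable autoregression, and Letey et al.\ \cite{letey} study regression with correlated tokens. We know of no earlier result that determines the rate for \eqref{system} as a function of depth over all linear tokenizations.

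\paragraph{System identification and low-degree estimation:} Least squares does not need a spectral gap \cite{simchowitz}, and in cointegrated systems some parameters can be estimated with error $1/T$ \cite{stock}. Vu, Lokhov and Vuffray \cite{vu} estimate powers of a symmetric $W$ by differences of lagged covariances, with no matrix inversion. The basic estimator in our construction is a variant of theirs. An error $T^{-1/2}$ in $W$ is not enough for prediction, however, since $x_T$ can have size $\sqrt T$. We refine the estimator using matrix versions of variance ratios \cite{lo}, and using long differences as instruments, as in the IVX method \cite{ivx}. Our lower bound belongs to the low-degree framework \cite{schramm}, in which Hermite expansions and averaging over the orthogonal group \cite{kunisky} are standard. The exponent $2^{-k}$ comes from an additional step, a recursion between successive Hermite levels.

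\subsection{Organization}
Section \ref{setup} defines the model. Section \ref{results} states the results, Section \ref{sketches} explains the two main arguments, and Section \ref{conclusion} lists what remains open. Appendices \ref{appupper}--\ref{appiid} contain the proofs, and Appendix \ref{aux} collects the standard facts they use.

\section{Set-up}\label{setup}
\subsection{The observation model}
We observe \eqref{system} in $\R^d$, with independent $\xi_t\sim N(0,\sigma^2I)$ and a known $\sigma$. Rescaling multiplies all losses by $\sigma^2$, so we set $\sigma=1$. For $0\le a<b\le1$, let
\[
\cW(a,b)=\{W=W^\top:\ aI\prec W\prec bI\}.
\]
The largest task set allowed by Assumption 1 of \cite{cole} is $\cW(w_{\min},w_{\max})$, and the union of these sets is $\cW(0,1)$. Throughout,
\[
S=I-W,\qquad y_t=x_t-x_{t-1}.
\]
We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor and for the operator norm of a matrix. The $L^p$ norm of a random variable is $\|\cdot\|_p$. Constants $c,C$ and those hidden in $\lesssim$ are absolute unless a dependence is indicated.

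\subsection{Linear transformer architecture}
A \emph{linear tokenization} has the form $e_t=c_t+\sum_{i\le t}B_{t,i}x_i\in\R^D$, where $c_t$ and $B_{t,i}$ are deterministic. This covers lag windows, causal convolutions and additive positional encodings. A layer is the causal block of \cite{cole}, with any number of heads:
\[
e_t\ \longmapsto\ W_{MLP}\Big(e_t+\sum_h\frac1t\sum_{i\le t}W_P^h e_i\,e_i^\top W_Q^he_t\Big).
\]
The prediction $F$ consists of the first $d$ coordinates of token $T$ after $L$ layers. The width $D$, the tokenization and the weights may depend on $T$ and $d$, but not on $W$. The model of \cite{cole} is the case of one head and $e_t=(0,0,x_t,x_{t-1})$. Each layer is cubic, so $F$ is a polynomial in the trajectory of degree at most $3^L=2k_L+1$.

\subsection{Inference loss function}
We use the uniform test loss of \cite{cole}, and denote its optimal value at depth $L$ by $\cR_T(L)$:
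\[
\mathcal L_T(F;\cW)=\sup_{W\in\cW}\E\|F-Wx_T\|^2,\qquad
\cR_T(L)=\inf_{F\text{ of depth }L}\mathcal L_T(F;\cW(0,1)).
\]
For polynomial $F$ the expectation is continuous in $W$, so replacing $\cW$ by its closure does not change the loss.

\section{Main results}\label{results}
\subsection{Approximation error bound at every depth}\label{secupper}
\begin{theorem}\label{upper}
Let $d,L\ge1$, $T\ge2$ and $k=k_L$. Then
\[
\cR_T(L)\le C\,d^3\min\{2^k,\log T\}\;T^{-1+2^{-k}}.
\]
The bound is attained with width $O(d\log^3T)$ and $O(\log^3T)$ heads per layer.
\end{theorem}
For $L=1$ the predictor is $x_T-\wh S(x_T-\bar x)$. Here $\wh S$ is an average of the matrices $(x_t-x_{t+1})(x_t-x_{t-2})^\top$, and $\bar x$ is the mean of roughly the last $\sqrt T$ states. Its loss is $O(T^{-1/2})$. A change of tokens therefore removes the constant single-layer error of \cite{cole}.

The next result shows that a near-parametric rate is also reached once the degree is large compared with the dimension.
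\begin{proposition}\label{collapse}
If $k_L\ge3d$ and $T\ge2$, then $\cR_T(L)\le C_d\log^3(T)/T$.
\end{proposition}

\subsection{A lower bound for all polynomial predictors}\label{seclower}
\begin{theorem}\label{lower}
Let $1\le k\le d$, and let $0\le a<b\le1$ with $b\ge1-\frac1{2T}$. Every polynomial map $F:(\R^d)^T\to\R^d$ of degree at most $2k+1$ satisfies
\[
\mathcal L_T(F;\cW(a,b))\ \ge\ c\,(b-a)^2\,T^{-1+2^{-k}},
\]
where $c>0$ is an absolute constant.
\end{theorem}
The proof uses only $W=bI$ and the rotations of $\operatorname{diag}(a,b,\dots,b)$. The obstruction is thus already present when a single unknown direction reverts to the mean and all other directions behave as random walks.

\begin{corollary}\label{hierarchy}
\begin{enumerate}
\item For fixed $L$ and $d\ge k_L$, we have $\cR_T(L)=\Theta(T^{-1+2^{-k_L}})$ as $T\to\infty$.
\item Fix $p\ge3$, and let $C$ be the constant of Theorem \ref{upper}. The least $L$ such that $\cR_T(L)\le C(d\log T)^p/T$ in every dimension $d$ is $\log_3\log\log T+O(1)$. A depth of this size already gives $\cR_T(L)\le2Cd^3\log(T)/T$.
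\end{enumerate}
\end{corollary}
Proposition \ref{collapse} shows that the condition $d\ge k_L$ is necessary up to a factor of three. Since $k_{L+1}>3k_L$, these results determine the exponent of $\cR_T(L)$ at all depths but at most one, in every fixed dimension.

\subsection{Comparing in-context learning over IID and non-IID data}\label{seciid}
The IID problem discussed in \cite{cole} differs from \eqref{system} in two respects. Its examples are independent, and its covariate distribution does not depend on the task. To isolate the first difference, take $d=1$ and draw $u_0,\dots,u_T$ independently from the stationary law $N(0,(1-w^2)^{-1})$. The prompt consists of the pairs $(u_i,u_i')$ with $u_i'=wu_i+\xi_i$ for $1\le i\le T$, and the query $u_0$. We require $w\le1-1/T$, so that these variances are comparable to that of $x_T$.

\begin{theorem}\label{iid}
Let $k\ge1$ and $T\ge Ck^{12}$. Every polynomial $F$ of degree at most $2k+1$ in this IID prompt satisfies
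\[
\sup_{0\le w\le1-1/T}\E(F-wu_0)^2\ge c\,k^{-6}.
\]
\end{theorem}
Hence no fixed depth has vanishing loss on IID prompts, and a loss $T^{-\gamma}$ requires $3^L\gtrsim T^{\min\{\gamma/6,1/12\}}$. On the trajectory, one layer achieves $T^{-1/2}$. The reason is that a trajectory supplies the powers $W^K$ through its lagged covariances, whereas independent pairs supply only the covariances at lags zero and one.

\section{Proof sketches}\label{sketches}
\subsection{Proof sketch for Theorem \ref{upper}}
It suffices to estimate $Sx_T$. We split $x_T$ into differences of moving averages. The piece $v$ at time scale $K$ has $\|Sv\|$ of order at most $K^{-1/2}$, but $\|v\|$ can be of order $K^{1/2}$. For this piece we need an estimator $A$ whose error $\|(A-S)v\|$ is small compared with $\max\{\|Sv\|,\|v\|/K\}$.

One quadratic statistic achieves this for scales up to $\sqrt T$. Given an estimator that works at scale $K$, a Richardson-type correction with instrument $x_t-x_{t-K}$ produces one that works up to scale $\sqrt{TK}$. Each correction costs one more quadratic factor, so $k$ factors reach the scale $T^{1-2^{-k}}$. Discarding all longer scales costs the reciprocal of this number. Finally, $L$ attention layers can apply $k_L$ factors to a vector.

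\subsection{Proof sketch for Theorem \ref{lower}}
We may assume that the predictor commutes with rotations. Suppose that its loss is $\varepsilon$, and that the first coordinate is the mean-reverting one. The predictor must treat this coordinate differently from the others, which forces a first-order Hermite coefficient $V_0$ to have norm of order at least $\varepsilon^{-1/2}$.

Because of the symmetry, the predictor can only recognize that coordinate from the data. Differentiating the symmetry turns this observation into an identity: up to a small term, $V_0$ is a partial trace of a third-order coefficient $V_1$. In the same way, $V_1$ is a partial trace of a fifth-order coefficient $V_2$, and so on. Each step uses a fresh coordinate. Small loss also forces these coefficients to vary slowly in their first time index. A trace inequality then gives $Z_m\lesssim1+\sqrt{TZ_{m+1}}$ for $Z_m=\|V_m\|/(6^m\sqrt\varepsilon)$. The degree bound ends the recursion at $Z_{k-1}\lesssim\sqrt T$, and we obtain $1/\varepsilon\lesssim Z_0\lesssim T^{1-2^{-k}}$.

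\section{Conclusion and discussion}\label{conclusion}
Without a spectral gap, the depth-separation for linear dynamical systems becomes a hierarchy of polynomial rates that no linear tokenization can avoid. Several questions remain. First, Theorem \ref{lower} concerns gaps of size at most $1/(2T)$, and makes no claim about a fixed gap. Second, it covers the width-$4d$ architecture of \cite{cole}, but our matching construction does not fit in that architecture. The construction uses position-dependent linear tokens, and it relies on the symmetry of $W$ and on knowing $\sigma$. Third, we have not determined the exponent when $d<k_L<3d$, or whether the prefactor in Theorem \ref{upper} is needed. Finally, our results concern approximation, and we do not know whether training finds these predictors.

\appendix
\section{Proofs for Section \ref{secupper}}\label{appupper}
The predictor $F=x_T$ has loss at most $d$ by Lemma \ref{cov}, so we may assume $T\ge8$. Fix $W\in\cW(0,1)$, and put $n=\lfloor T/8\rfloor$ and $\tau=3n+1$. In an eigenbasis of $W$, the coordinates of the trajectory are independent scalar systems. For an eigenvalue $w$ we write $s=1-w$. Since $w^n\le e^{-ns}$,
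\begin{equation}\label{decay}
sw^n\le1/n,\qquad s^2w^n\le1/n^2.
\end{equation}
For an integer $1\le K\le n$, set $z_t=x_t-x_{t-K}$ and define
\[
\wh M_K=\frac1{nK}\sum_{t=2n+1}^{3n}z_tz_t^\top,\qquad
\wh H_K=-\frac2{nK}\sum_{t=2n+1}^{3n}y_{t+1}z_t^\top,\qquad
M_K=\frac2K(I-W^K)(I-W^2)^{-1}.
\]
The two statistics depend only on $x_1,\dots,x_\tau$. They estimate $M_K$ and $SM_K$.

\begin{lemma}\label{noise}
There is an absolute constant $C_1\ge1$ such that
\[
\rho_K:=\sqrt{nK}\Big(\|\wh H_K-SM_K\|+\|S(\wh M_K-M_K)\|+K^{-1}\|\wh M_K-M_K\|\Big)
\]
satisfies $\|\rho_K\|_p\le C_1dp$ for all $p\ge2$.
\end{lemma}
\begin{proof}
Work in an eigenbasis of $W$, and consider the three matrices $\wh H_K-SM_K$, $S(\wh M_K-M_K)$ and $(\wh M_K-M_K)/K$. Their off-diagonal entries have mean zero. For a coordinate with eigenvalue $w$, let $\mu\in[0,2]$ be the corresponding eigenvalue of $M_K$. The formula $\E x_ix_j=(w^{|i-j|}-w^{i+j})/(1-w^2)$ gives
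\[
\frac1K\E z_t^2=\mu-\frac\mu2(1-w^K)w^{2(t-K)},\qquad
-\frac2K\E y_{t+1}z_t=s\mu(1+w^{2t-K}).
\]
The two biases are at most $Ksw^n$ and $2sw^n$. By \eqref{decay}, every entry of the three matrices has mean at most $2/n\le2/\sqrt{nK}$ in absolute value.

Up to an additive constant and a factor of modulus at most $2$, each entry equals $\langle u,v\rangle/(nK)$. Here $v\in\R^n$ is one coordinate of the sequence $(z_t)$, and $u\in\R^n$ is one coordinate of $(y_{t+1})$, $(Sz_t)$ or $(z_t/K)$. Note that $(Sz_t)$ is a difference of two shifts of $(Sx_t)$, and $(z_t/K)$ is an average of $K$ shifts of $(y_t)$. Lemma \ref{cov} therefore gives $\|\operatorname{Cov}u\|\le4$ and $\E\|v\|^2\le4nK$. By Lemma \ref{gauss}(1), every entry has variance $O(1/(nK))$. Lemma \ref{gauss}(2) then bounds its $L^p$ norm by $O(p/\sqrt{nK})$. Bounding operator norms by Frobenius norms finishes the proof.
\end{proof}

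We measure vectors at scale $K$ by the norm $|v|_K=\max\{\|Sv\|,\|v\|/K\}$.

\begin{lemma}\label{chain}
Let $K_0\ge1$, and let $K_1,\dots,K_r\in[2,n]$ be even integers with $K_r=2$. Define
\[
A^{(r)}=\wh H_2,\qquad A^{(i)}=\wh H_{K_i}+A^{(i+1)}(I-\wh M_{K_i})\quad(1\le i<r),
\]
and put $\gamma_i=\rho_{K_i}K_{i-1}/\sqrt{nK_i}$. Then, for all $v\in\R^d$ and $1\le i\le r$,
\[
\|(A^{(i)}-S)v\|\le\Big(\prod_{j=i}^r(1+\gamma_j)-1\Big)|v|_{K_{i-1}}.
\]
\end{lemma}
\begin{proof}
For even $K$ we have $M_K=\frac2K\sum_{0\le j<K/2}W^{2j}$. In particular $M_2=I$, which proves the case $i=r$. The eigenvalues of $I-M_K$ lie in $[0,\min\{1,Ks\}]$, so $|(I-M_K)v|_K\le\|Sv\|$. Together with $\|v\|\le K_{i-1}|v|_{K_{i-1}}$, this gives
\[
|(I-\wh M_{K_i})v|_{K_i}\le(1+\gamma_i)|v|_{K_{i-1}},\qquad
\|(\wh H_{K_i}-S\wh M_{K_i})v\|\le\gamma_i|v|_{K_{i-1}}.
\]
The claim follows by downward induction from the identity
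\[
A^{(i)}-S=(\wh H_{K_i}-S\wh M_{K_i})+(A^{(i+1)}-S)(I-\wh M_{K_i}).\qedhere
\]
\end{proof}

Let $\bar x_m=2^{-m}\sum_{0\le j<2^m}x_{T-j}$ and $v_m=\bar x_{m-1}-\bar x_m$. The next lemma combines estimators for different scales into one predictor.

\begin{lemma}\label{assembly}
Let $m_*\ge0$ and $2^{m_*}\le n$. For $1\le m\le m_*$, let the matrix $A_m$ and the scalar $\alpha_m\ge0$ be functions of $x_1,\dots,x_\tau$ such that $\|(A_m-S)v\|\le\alpha_m|v|_{2^m}$ for all $v$. Then $F=x_T-\sum_{m=1}^{m_*}A_mv_m$ satisfies
\[
\E\|F-Wx_T\|^2\lesssim d\Big(2^{-m_*}+\sum_m2^{-m}\|\alpha_m\|_4^2+\frac1T\Big(\sum_m\|\alpha_m\|_4\Big)^2\Big).
\]
\end{lemma}
\begin{proof}
We have $F-Wx_T=S\bar x_{m_*}-\sum_m(A_m-S)v_m$, and $\E\|S\bar x_{m_*}\|^2\le d2^{-m_*}$ by Lemma \ref{cov}. For $t>\tau$ write $x_t=x_t'+W^{t-\tau}x_\tau$, and split $v_m=v_m'+v_m''$ accordingly. The process $x'$ is independent of $x_1,\dots,x_\tau$.

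\textbf{Step 1:} We have $v_m''=p_m(W)x_\tau$, where $p_m(w)$ is a difference of two averages of the numbers $w^{T-\tau-j}$, $0\le j<2^m$. All these exponents are at least $n$, so $|p_m(w)|\le2^msw^n$. By \eqref{decay}, $|v_m''|_{2^m}\le\|x_\tau\|/n$. Since $\E\|x_\tau\|^4\lesssim(dT)^2$, H\"older's inequality gives
\[
\E\Big\|\sum_m(A_m-S)v_m''\Big\|^2\lesssim\frac dT\Big(\sum_m\|\alpha_m\|_4\Big)^2.
\]

\textbf{Step 2:} Let $u$ be a unit eigenvector of $W$ with eigenvalue $w$. Then
$\langle u,v_m'\rangle=\sum_{0\le j<T-\tau}f_m(j)\langle u,\xi_{T-j}\rangle$, where the $f_m(j)$ are the Taylor coefficients of $\phi_m(\zeta)/(1-w\zeta)$ and
\[
\phi_m(\zeta)=2^{1-m}\sum_{0\le j<2^{m-1}}\zeta^j-2^{-m}\sum_{0\le j<2^m}\zeta^j.
\]
Condition on $x_1,\dots,x_\tau$. The vectors of an orthonormal eigenbasis make independent centered contributions to $\sum_m(A_m-S)v_m'$. By Parseval's identity, the contribution of $u$ has second moment at most
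\begin{equation}\label{parseval}
\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\|\sum_m\phi_m(e^{i\omega})(A_m-S)u\|^2}{|1-we^{i\omega}|^2}\,d\omega.
\end{equation}
Put $\mu_m(\omega)=\min\{2^m|\omega|,(2^m|\omega|)^{-1}\}$. Then $|\phi_m(e^{i\omega})|\lesssim\mu_m(\omega)$, by $\phi_m(1)=0$ and the formula for a geometric sum. We also have
\[
\sum_m\mu_m^{1/2}\lesssim1,\qquad|1-we^{i\omega}|\ge\max\{s,|\omega|/\pi\},\qquad\|(A_m-S)u\|\le\alpha_m\max\{s,2^{-m}\}.
\]
By Cauchy--Schwarz in $m$, \eqref{parseval} is at most a constant times
\[
\sum_m\alpha_m^2\int_\R\mu_m(\omega)^{3/2}\big(1+(2^m\omega)^{-2}\big)\,d\omega\lesssim\sum_m2^{-m}\alpha_m^2.
\]
Sum over the $d$ eigenvectors and take expectations.
\end{proof}

Call a matrix \emph{admissible} if it equals $\sum_{i=1}^na_ib_i^\top$, where $a_i,b_i\in\R^d$ are linear functions of $x_1,\dots,x_\tau$. Both $\wh M_K$ and $\wh H_K$ are admissible, and transposition preserves admissibility.

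\begin{lemma}\label{realize}
Let $1\le L\le n$ and $0\le r\le k_L$. Let $Q_1,\dots,Q_r$ be admissible, and let $v\in\R^d$ be a linear function of the trajectory. Then $Q_1\cdots Q_rv$ is the output of a depth-$L$ transformer of width $O(dL(r+1))$ with at most $rL^2$ heads in total.
\end{lemma}
\begin{proof}
Immediately after position $\tau$, mark $L$ consecutive blocks of $\lceil n/L\rceil$ positions each. They end by position $5n+1<T$. A \emph{register} is a set of $dL$ token coordinates, viewed as a $d\times L$ matrix. We take $W_{MLP}=I$ and prove the following claim by induction on $\ell\le L$.

\emph{Let $X_t\in\R^{d\times L}$ be linear in $x_1,\dots,x_t$, and zero unless $t$ comes after the first $\ell$ blocks. If $r\le k_\ell$, there are a tokenization and $\ell$ layers, using $3r+1$ registers and $rL^2$ heads, after which one register holds $Q_1\cdots Q_rX_t$ at every position $t$.}

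If $r=0$, store $X_t$ and leave it unchanged. Otherwise, since $k_\ell=3k_{\ell-1}+1$, we can write $Q_1\cdots Q_r=PQP'P''$, where $Q$ is one factor and each of $P,P',P''$ has at most $k_{\ell-1}$ factors. Block $\ell$ has room for $n$ columns, so $Q=\sum_iU_iV_i^\top$, where $U_i,V_i\in\R^{d\times L}$ are linear in $x_1,\dots,x_\tau$ and vanish outside block $\ell$. Apply the induction hypothesis three times, on disjoint registers, to obtain $PU_t$, $P'^\top V_t$ and $P''(tX_t)$ after $\ell-1$ layers. Let layer $\ell$ write
\[
\frac1t\sum_{i\le t}(PU_i)(P'^\top V_i)^\top P''(tX_t)
\]
into an empty register. This takes one head for each pair consisting of a column of $U_i$ and a column of $X_t$. Wherever $X_t\ne0$, the sum covers all of block $\ell$. The result is therefore $PQP'P''X_t$, which proves the claim.

Now take $\ell=L$, $X_T=(v,0,\dots,0)$ and $X_t=0$ for $t<T$. The last matrix $W_{MLP}$ moves the result to the output coordinates.
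\end{proof}
Sums of such products are computed in parallel and added by the last $W_{MLP}$. Depth can always be increased with identity layers.

\begin{proof}[Proof of Theorem \ref{upper}]
Put $\beta=1-2^{-k}$ and $\eta_m=(32\cdot2^{m/\beta}/n)^{1/2}$. Let $m_*$ be the largest $m\ge1$ with $8eC_1d\eta_m\le1$, and let $m_*=0$ if there is none. In both cases
\begin{equation}\label{mstar}
2^{m_*}\le n^\beta,\qquad2^{-m_*}\lesssim d^2n^{-\beta}.
\end{equation}

\textbf{Step 1:} We choose the lags. Fix $1\le m\le m_*$, and set
\[
q=\Big\lceil\frac m{2^k-1}\Big\rceil,\qquad K_i=\max\big\{2,\ 2^{\,m-2i-q(2^i-1)}\big\}\quad(i\ge0).
\]
Then $K_0=2^m$. Let $r$ be the first index $i\ge1$ with $K_i=2$. Since $q(2^k-1)\ge m$ and $q\ge1$,
\[
r\le r_*:=\min\{k,\lceil\log_2(m_*+1)\rceil\}.
\]
For $1\le i\le r$, the maximum defining $K_{i-1}$ equals its second argument. Hence
\[
K_{i-1}^2/K_i\le2^{m+q+4-2i}\le4^{-i}n\eta_m^2,
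\]
where we used $m+q\le m/\beta+1$. Let $A_m$ be the matrix $A^{(1)}$ of Lemma \ref{chain} for these lags. We have shown that $\gamma_i\le2^{-i}\eta_m\rho_{K_i}$. The hypothesis of Lemma \ref{assembly} therefore holds with
\[
\alpha_m=\exp(\eta_m\bar\rho)-1,\qquad\bar\rho=\sum_{i=1}^r2^{-i}\rho_{K_i}.
\]

\textbf{Step 2:} We bound the loss. Lemma \ref{noise} gives $\|\bar\rho\|_p\le C_1dp$, so
\[
\|\alpha_m\|_4\le\sum_{j\ge1}\frac{(4C_1d\eta_mj)^j}{j!}\le\sum_{j\ge1}(4eC_1d\eta_m)^j\le8eC_1d\eta_m\le1.
\]
Since $\eta_{m+1}\ge\sqrt2\,\eta_m$, it follows that $\sum_m\|\alpha_m\|_4\lesssim1$. By \eqref{mstar},
\[
\sum_m2^{-m}\|\alpha_m\|_4^2\lesssim\frac{d^2}n\sum_{m=1}^{m_*}2^{m/(2^k-1)}\lesssim d^2\min\{2^k,m_*\}\,n^{-\beta}.
\]
Lemma \ref{assembly} and \eqref{mstar} now give the stated bound. The predictor does not depend on $W$.

\textbf{Step 3:} We build the transformer. The case $m_*=0$ is trivial. Otherwise, expand
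\[
A_m=\sum_{i=1}^r\wh H_{K_i}(I-\wh M_{K_{i-1}})\cdots(I-\wh M_{K_1})
\]
into $2^r-1=O(\log T)$ signed products of at most $r_*$ admissible matrices. Then $F$ is a sum of $O(\log^2T)$ terms, each computed by Lemma \ref{realize} at depth $\min\{L,r_*\}\le n$. Since $r_*^3\lesssim\log T$, the bounds on the width and the number of heads follow.
\end{proof}

\begin{proof}[Proof of Proposition \ref{collapse}]
We may assume that $T$ is large in terms of $d$. Write $X=O_*(\eta)$ if the $L^p$ norm of $\|X\|$ is at most $C_{d,p}\eta$ for every $p\ge2$. Let $m_*$ be maximal with $2^{m_*}\le n/\log^2T$. Fix $1\le m\le m_*$, and put
\[
K=2^m,\qquad\eta=\sqrt{K/n}\le1/\log T,\qquad\lambda=1-1/K,\qquad B=I-\lambda W^2.
\]
Since $B=I/K+\lambda(I+W)S$, we have $B\succeq I/K$, $B\succeq S/2$ and $\|Bv\|\le\|v\|/K+2\|Sv\|$.

\textbf{Step 1:} We estimate $B^{-1}$. With $c_j=j(1-\lambda)\lambda^{j-1}$, we have $\sum_{j\ge1}c_jM_{2j}=\sum_{i\ge0}\lambda^iW^{2i}=B^{-1}$. The terms with $j>n/2$ contribute $O(ne^{-\log^2(T)/3})=O(\eta)$. Define
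\[
\wh\Gamma=\sum_{1\le j\le n/2}c_j\wh M_{2j},\qquad\wh N=\sum_{1\le j\le n/2}c_j\wh H_{2j}.
\]
The weights $c_j/j$ form a geometric distribution with mean $K$, so $\sum_jc_j(1+j/K)/\sqrt{nj}\lesssim\eta$. Lemma \ref{noise} gives $B\wh\Gamma=I+O_*(\eta)$ and $\wh N=S\wh\Gamma+O_*(\eta)$. As $\|SB^{-1}\|\le2$, we also get $\wh N=SB^{-1}+O_*(\eta)$.

\textbf{Step 2:} We estimate $\det B$. For $j\le K$, let
\[
G_j=I-W^j,\qquad\wh G_j=\tfrac12\big(j\wh H_j+(j+1)\wh H_{j+1}-\wh H_1\big).
\]
Since $\frac j2SM_j=(I-W^j)(I+W)^{-1}$, Lemma \ref{noise} gives $\wh G_j=G_j+O_*(\sqrt{j/n})$. Telescoping the identity $\frac2jG_j-\frac1jG_{2j}=\frac1jG_j^2$ yields
\[
B=\frac IK+\lambda\Big(\frac2KG_K+\sum_{j=2,4,8,\dots,K/2}\frac1jG_j^2\Big).
\]
Define $\wh B$ by replacing each $G_j$ with $\wh G_j$. We have $\|B^{-1/2}\|\le\sqrt K$, and $\|G_jB^{-1/2}\|\le\sqrt{2j}$ because $1-w^j\le\sqrt{js}$. Therefore
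\[
\frac1jB^{-1/2}(\wh G_j^2-G_j^2)B^{-1/2}=O_*(\eta+\eta^2),\qquad
\frac2KB^{-1/2}(\wh G_K-G_K)B^{-1/2}=O_*(\eta).
\]
Summing gives $B^{-1/2}\wh BB^{-1/2}=I+O_*(\eta\log T)$. By H\"older's inequality, $\det\wh B/\det B=1+O_*(\eta\log T)$.

\textbf{Step 3:} Set $A_m=\wh N\operatorname{adj}(\wh\Gamma)\det\wh B$, where $\operatorname{adj}$ is the adjugate. Then
\[
A_mB^{-1}=\wh N\operatorname{adj}(B\wh\Gamma)\,\frac{\det\wh B}{\det B}=SB^{-1}+O_*(\eta\log T).
\]
Lemma \ref{assembly} applies with $\alpha_m=3\|(A_m-S)B^{-1}\|$ and bounds the loss by $C_d\log^3(T)/T$. The entries of $A_m$ are even polynomials in $x_1,\dots,x_\tau$ of degree at most $2(1+(d-1)+2d)=6d$. A product of two coordinates of these states, multiplied by a diagonal matrix unit, is admissible. Hence $F$ is a finite sum of products as in Lemma \ref{realize}, each with at most $3d\le k_L$ factors. It is computed at depth $\min\{L,3d\}\le n$.
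\end{proof}

\section{Proofs for Section \ref{seclower}}\label{applower}
For a tensor $V$ whose first index runs over $\{1,\dots,T\}$, let $(\delta V)(i,\cdot)=V(i,\cdot)-V(i+1,\cdot)$, with the convention $V(T+1,\cdot)=0$. The following trace bound comes from a discrete form of Agmon's inequality.

\begin{lemma}\label{trace}
Let $\Delta\in\R^{T\times T}$ have absolute column sums at most $8$, and let $V(i,j)$, $1\le i,j\le T$, be vectors in a Euclidean space. Then
\[
\Big\|\sum_{i,j}\Delta(i,j)V(i,j)\Big\|\le8\big(2T\,\|V\|\,\|\delta V\|\big)^{1/2}.
\]
\end{lemma}
\begin{proof}
For each $j$, telescoping and Cauchy--Schwarz give
\[
\max_i\|V(i,j)\|^2\le\sum_i\big|\|V(i,j)\|^2-\|V(i+1,j)\|^2\big|\le2\|V(\cdot,j)\|\,\|\delta V(\cdot,j)\|.
\]
The quantity to be bounded is at most $8\sum_j\max_i\|V(i,j)\|\le8\big(T\sum_j\max_i\|V(i,j)\|^2\big)^{1/2}$. Apply Cauchy--Schwarz in $j$ once more.
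\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $\varepsilon>0$ be any upper bound on $\mathcal L_T(F;\cW(a,b))$. Put $g=b-a$ and $\beta=1-2^{-k}$.

\textbf{Step 1: Symmetrization.} For an orthogonal matrix $O$, the trajectory $Ox=(Ox_t)_t$ follows \eqref{system} with matrix $OWO^\top$. By Jensen's inequality, replacing $F$ by its Haar average $\int O^\top F(Ox)\,dO$ increases neither the loss nor the degree. We may therefore assume that $\Phi=F-bx_T$ satisfies $\Phi(Ox)=O\Phi(x)$.

Let $y^p\in\R^T$ be the sequence of increments of coordinate $p$. We view $\Phi$ as a polynomial in $y^1,\dots,y^d$. Write $\nabla_p$ for the gradient in $y^p$, and $\partial_{p,t}$ for its components. Differentiating the equivariance relation along rotations of the $(1,p)$-plane gives
\begin{equation}\label{ward}
\Phi_p=(y^p\cdot\nabla_1-y^1\cdot\nabla_p)\Phi_1,\qquad2\le p\le d.
\end{equation}

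\textbf{Step 2: Hermite coefficients.} Let $\E_*$ denote expectation under $W=\operatorname{diag}(a,b,\dots,b)$, and $\E_\circ$ expectation under $W=bI$. Both matrices lie in the closure of $\cW(a,b)$, so
\begin{equation}\label{errors}
\E_*\Big(\Phi_1+g\sum_ty^1_t\Big)^2\le\varepsilon,\qquad\E_*\Phi_p^2\le\varepsilon\quad(p\ge2),\qquad\E_\circ\Phi_1^2\le\varepsilon.
\end{equation}
Under both laws the $y^p$ are independent centered Gaussian vectors. In the notation of Lemma \ref{cov}, they all have covariance $\Sigma_b$, except that $y^1$ has covariance $\Sigma_a$ under $\E_*$. Put $\Delta=\Sigma_a-\Sigma_b$. By that lemma, $\Sigma_b\succeq I/4$, and $\Delta$ has absolute column sums at most $8$ and Frobenius norm at most $4\sqrt T$.

Let $D_m=\nabla_2^{\otimes2}\otimes\dots\otimes\nabla_{m+1}^{\otimes2}$, with $D_0$ the identity. Define tensors of order $2m+1$ by
\[
V_m=\E_*[\nabla_1\otimes D_m\Phi_1]\quad(0\le m\le k-1),\qquad
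U_m=\E_*[\nabla_{m+2}\otimes D_m\Phi_{m+2}]\quad(0\le m\le k-2).
\]
Only the coordinates $1,\dots,k$ occur, and they exist because $d\ge k$.

Apply Lemma \ref{gauss}(3) to the functions in \eqref{errors}. Removing the weight $\Sigma_b^{1/2}$ from an index costs a factor of at most $2$. Each coordinate in $D_m$ thus costs at most $4\sqrt{2!}<6$. On the first index of $V_m$ we use $\|\delta h\|\le2\|\Sigma_a^{1/2}h\|$ instead. For $m\ge1$, the operator $D_m$ annihilates $g\sum_ty_t^1$. We obtain
\begin{equation}\label{bessel}
\|U_m\|\le2\cdot6^m\sqrt\varepsilon,\qquad
\|\delta V_m\|\le2\cdot6^m\sqrt\varepsilon\quad(m\ge1),\qquad
\|\delta(V_0+g\mathbf 1)\|\le2\sqrt\varepsilon.
\end{equation}
Set $Z_m=\|V_m\|/(6^m\sqrt\varepsilon)$.

\textbf{Step 3: The recursion.} Let $0\le m\le k-2$ and $p=m+2$. The operator $D_m$ involves neither $y^1$ nor $y^p$. Applying $\partial_{p,t}D_m$ to \eqref{ward} therefore gives
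\[
\partial_{p,t}D_m\Phi_p=\partial_{1,t}D_m\Phi_1+(y^p\cdot\nabla_1-y^1\cdot\nabla_p)\,\partial_{p,t}D_m\Phi_1.
\]
For every polynomial $f$, Gaussian integration by parts yields
\[
\E_*[(y^p\cdot\nabla_1-y^1\cdot\nabla_p)f]=-\sum_{i,j}\Delta(i,j)\,\E_*[\partial_{1,i}\partial_{p,j}f].
\]
Writing $\iota$ for the $2m$ indices of $D_m$, we arrive at the exact identity
\[
V_m(t,\iota)=U_m(t,\iota)+\sum_{i,j}\Delta(i,j)\,V_{m+1}(i,\iota,j,t).
\]
Lemma \ref{trace} and \eqref{bessel} give $\|V_m\|\le2\cdot6^m\sqrt\varepsilon+16\big(T\,6^{m+1}\sqrt\varepsilon\,\|V_{m+1}\|\big)^{1/2}$. Equivalently,
\begin{equation}\label{recursion}
Z_m\le2+96\sqrt{TZ_{m+1}}.
\end{equation}

\textbf{Step 4: The top level.} The tensor-valued polynomial $P=\nabla_1\otimes D_{k-1}\Phi_1$ has degree at most $(2k+1)-(2k-1)=2$. Its second derivatives are constant, so
\[
V_{k-1}=\E_*P=\E_\circ P+\frac12\sum_{i,j}\Delta(i,j)\,\partial_{1,i}\partial_{1,j}P.
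\]
Lemma \ref{gauss}(3), applied to $\Phi_1$ under $\E_\circ$, gives
\[
\|\E_\circ P\|\le2\cdot6^{k-1}\sqrt\varepsilon,\qquad\|\nabla_1^{\otimes2}P\|\le8\sqrt{3!}\cdot6^{k-1}\sqrt\varepsilon.
\]
The Frobenius bound on $\Delta$ now shows that $Z_{k-1}\le42\sqrt T$. Since $2+96\cdot100\le10^4$, downward induction in \eqref{recursion} gives $Z_m\le10^4\,T^{1-2^{m-k}}$ for $0\le m\le k-1$. In particular,
\begin{equation}\label{vzero}
\|V_0\|^2\le10^8\,\varepsilon\,T^{2\beta}.
\end{equation}

\textbf{Step 5: The bottom level.} If $\varepsilon>g^2/16$ there is nothing to prove. Otherwise, telescoping from the index $T+1$ and using the last bound in \eqref{bessel} gives
\[
|V_0(T+1-j)+g|\le2\sqrt{j\varepsilon},\qquad1\le j\le T.
\]
Thus $|V_0(T+1-j)|\ge g/2$ whenever $j\le g^2/(16\varepsilon)$, and so
\[
\|V_0\|^2\ge\frac{g^2}4\min\Big\{T,\frac{g^2}{32\varepsilon}\Big\}.
\]
Comparing with \eqref{vzero}, either $\varepsilon\gtrsim g^2T^{1-2\beta}\ge g^2T^{-\beta}$ or $\varepsilon^2\gtrsim g^4T^{-2\beta}$. In both cases $\varepsilon\gtrsim g^2T^{-\beta}$.
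\end{proof}

\begin{proof}[Proof of Corollary \ref{hierarchy}]
Part 1 combines Theorems \ref{upper} and \ref{lower}. For part 2, suppose first that $k_L\ge\log_2\log_2T$. Then $T^{2^{-k_L}}\le2$, and Theorem \ref{upper} gives $\cR_T(L)\le2Cd^3\log(T)/T$. Suppose next that $k_L\le\frac12\log_2\log_2T$, and take $d=k_L$. Theorem \ref{lower} gives $\cR_T(L)\ge c\,2^{\sqrt{\log_2T}}/T$, which exceeds $C(d\log T)^p/T$ for large $T$. Both thresholds correspond to $L=\log_3\log\log T+O(1)$.
\end{proof}

\section{Proofs for Section \ref{seciid}}\label{appiid}
\begin{proof}[Proof of Theorem \ref{iid}]
Let $\varepsilon$ be the larger of $T^{-1/2}$ and the supremum in the theorem. It suffices to prove $\varepsilon\gtrsim k^{-6}$ whenever $T/k^{12}$ exceeds some absolute constant. Enlarging that constant then rules out $\varepsilon=T^{-1/2}$.

\textbf{Step 1:} Let $P_{r,z}$ be the law under which all the variables $u_i+u_i'$, $u_i'-u_i$ and $u_0$ are independent centered Gaussians, with respective variances $1+r$, $1+z$ and $v=(2+r+z)/4$. For $z\in[1/T,1]$, the law $P_{1/z,z}$ is that of the prompt with $w=(1-z)/(1+z)\in[0,1-1/T]$. The function
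\[
G(r,z)=\E_{r,z}[\partial F/\partial u_0]-1=\sum_{i,j}G_{ij}r^iz^j
\]
is a polynomial of total degree at most $k$. For every real $w$, integration by parts gives
\begin{equation}\label{stein}
G(r,z)+1-w=\E_{r,z}[(F-wu_0)u_0]/v.
\end{equation}
When $r=1/z$ we have $v\ge1$, so Cauchy--Schwarz yields
\begin{equation}\label{curve}
\Big|G(1/z,z)+\frac{2z}{1+z}\Big|\le\sqrt\varepsilon,\qquad z\in[1/T,1].
\end{equation}

\textbf{Step 2:} Put $\kappa=(k+1)^{-2}$. Let $r\in[\kappa T,T]$ and $|z|\le T^{-1/2}$. We compare $P_{r,z}$ with $P_{r,1/r}$, the prompt law for $w=(r-1)/(r+1)$. Since $1/r\le T^{-1/2}$, the two laws differ in $T+1$ variances, each by a factor $1+O(T^{-1/2})$. Under $N(0,1)$, the likelihood ratio of $N(0,1+t)$ has fourth moment $(1+t)^{-3/2}(1-3t)^{-1/2}=1+O(t^2)$. Hence $dP_{r,z}/dP_{r,1/r}$ is bounded in $L^4(P_{r,1/r})$ by an absolute constant. H\"older's inequality then bounds the right side of \eqref{stein} by $O(\sqrt{\varepsilon/r})$. Also $1-w\le2/r\le2\sqrt{\varepsilon/r}$. Therefore $|G(r,z)|\lesssim k\sqrt{\varepsilon/T}$.

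By Lemma \ref{markov}(2), this bound extends to $r\in[0,T]$. Repeated use of Lemma \ref{markov}(1) in each variable gives
\[
|G_{ij}|\lesssim k\sqrt{\varepsilon/T}\,(2k^2/T)^i(k^2\sqrt T)^j.
\]

\textbf{Step 3:} Write $G(1/z,z)=\sum_l\gamma_lz^l$, where $\gamma_l=\sum_{j-i=l}G_{ij}$. Since $2k^4/\sqrt T\le1/2$, summing geometric series gives
\[
|\gamma_1|\lesssim k^3\sqrt\varepsilon,\qquad|\gamma_{-l}|\lesssim k\sqrt{\varepsilon/T}\,(2k^2/T)^l\quad(l\ge0).
\]
On $[\kappa,1]$, the terms with nonpositive powers of $z$ therefore sum to $O(\sqrt\varepsilon)$. By \eqref{curve}, the polynomial $Q(z)=2z+(1+z)\sum_{l\ge1}\gamma_lz^l$ is $O(\sqrt\varepsilon)$ on $[\kappa,1]$. It has degree at most $k+1$, so Lemma \ref{markov} gives $|2+\gamma_1|=|Q'(0)|\lesssim k^2\sqrt\varepsilon$. We conclude that $2\lesssim k^3\sqrt\varepsilon$.
\end{proof}

\section{Auxiliary lemmas}\label{aux}
\begin{lemma}\label{cov}
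Consider \eqref{system} with $d=1$, $w\in[0,1]$ and $s=1-w$. Let $x,y\in\R^T$ be its states and increments, and let $\Sigma_w=\operatorname{Cov}y$.
\begin{enumerate}
\item $\operatorname{Cov}(sx)\preceq I$. The absolute column sums of $\Sigma_w$ are at most $4$, and $\Sigma_w\preceq4I$.
\item $h^\top\Sigma_wh\ge\frac14\sum_{t=1}^T(h_t-h_{t+1})^2$ for all $h\in\R^T$, where $h_{T+1}=0$.
\item If $s\le1/(2T)$, then $\Sigma_w\succeq I/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $J$ be the lower shift matrix, and put $N=s(I-wJ)^{-1}$. Then $sx=N\xi$ and $y=(I-JN)\xi$. The entries of $N$ are nonnegative. Its row and column sums, and hence its norm, are at most $\min\{1,sT\}$. This proves 1 and 3. For 2, use $y=(I-J)(I-wJ)^{-1}\xi$ and $\|I-wJ\|\le2$.
\end{proof}

\begin{lemma}\label{gauss}
\begin{enumerate}
\item If $u,v$ are jointly Gaussian centered vectors, then $\operatorname{Var}\langle u,v\rangle\le2\|\operatorname{Cov}u\|\,\E\|v\|^2$.
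\item If $f$ is a polynomial of degree at most two in a Gaussian vector, then $\|f\|_p\le(p-1)\|f\|_2$ for $p\ge2$.
\item Let $y^1,\dots,y^d$ be independent centered Gaussian vectors with covariances $\Gamma_1,\dots,\Gamma_d$. For every polynomial $f$ and all integers $n_1,\dots,n_d\ge0$,
\[
\Big\|\E\Big[\bigotimes_{p=1}^d(\Gamma_p^{1/2}\nabla_p)^{\otimes n_p}f\Big]\Big\|^2\le n_1!\cdots n_d!\ \E f^2.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For 1, write $u=A\xi$ and $v=B\xi$ with $\xi$ standard Gaussian. The variance is at most $2\|A^\top B\|_F^2\le2\|A\|^2\|B\|_F^2$. Part 2 is Gaussian hypercontractivity \cite[Chapter 5]{janson}. For 3, substitute $y^p=\Gamma_p^{1/2}\xi^p$ to reduce to identity covariances. The Hermite expansion gives $\E f^2=\sum_\nu(\E\partial^\nu f)^2/\nu!$. A multi-index $\nu$ of order $n_p$ in each block $p$ occurs exactly $n_1!\cdots n_d!/\nu!$ times in the tensor.
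\end{proof}

\begin{lemma}\label{markov}
Let $Q$ be a real polynomial of degree at most $N$.
\begin{enumerate}
\item On an interval of length $\ell$, we have $\max|Q'|\le(2N^2/\ell)\max|Q|$.
\item If $N\ge2$, then $\max_{[0,1]}|Q|\le9\max_{[N^{-2},1]}|Q|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part 1 is Markov's inequality. Chebyshev's inequality states that a polynomial of degree at most $N$ that is bounded by $1$ on $[-1,1]$ is bounded by $(t+\sqrt{t^2-1})^N$ on $[-t,t]$, for $t\ge1$. Both are in \cite[Section 5.1]{borwein}. After an affine change of variable, the factor in part 2 is $\big(\frac{N+1}{N-1}\big)^N\le9$.
\end{proof}

\end{document}
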